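# How Long Can Fact-Free Learning Go On?

Claude

*Autonomous unpublished manuscript*

## Abstract

A person may learn, without acquiring new facts, by being shown a better regression on data she already has. We ask how often this can happen to the same person with the same data. A critic repeatedly points to a regression on at most $k$ variables that fits better than hers. Between lessons she may run any efficient algorithm, and she may use up to $\alpha k$ variables. For data of $N$ bits, and assuming subexponentially secure digital signatures, she may need $2^{N^{\Omega(1)}}$ lessons if $\alpha<2$, and $N^{\Omega(\log N)}$ lessons if $\alpha<3$. Both thresholds are exact. With no assumption, $N^{O(\log N)}$ lessons suffice at $\alpha=2$, and polynomially many suffice at $\alpha=3$.

---

*"Learning without thought is labour lost; thought without learning is perilous."* – Confucius, *Analects* II.15

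## 1 Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005), henceforth AGPS, explain why people can be surprised by what they already know. They prove that it is NP-Complete to decide whether some $k$ variables in a database attain a given $R^2$. A good rule may therefore escape one person's notice, and another may change her mind merely by naming it.

This accounts for one surprise. It leaves open what happens next. A person who has been shown a rule can study it, vary it, and combine it with rules she has seen before. Perhaps a few such hints let her exhaust the data. Consider two people looking at a table of rents.

> Clara: "Floor area and distance to the station. That is my whole theory."
>
> Dan: "Try the storey, and whether there is a lift. It fits your own figures better."
>
> Clara: "So it does. Give me an evening, and I will find something you cannot beat."
>
> Dan, the next morning: "Age of the building and height of the ceilings."
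>
> Clara: "How long is this going to go on?"

Dan's claims are true, and Clara can check them. But he is under no obligation to name the best rule. Any rule better than hers will do.

We show that, under a standard cryptographic assumption, no efficient method lets Clara bring every such conversation to an early end. There are databases on which it lasts more than polynomially many rounds. The difficulty identified by AGPS thus survives a great deal of instruction.

We also determine how far this strengthening can be taken. Suppose that Clara accepts more complicated rules than Dan does. If she may use three times as many variables, a simple method ends every conversation in polynomially many rounds: she pools three of the rules she has heard. Under the same assumption, no smaller multiple will do. With twice as many variables she can pool two rules, and the number of rounds is then at most quasi-polynomial. Under a subexponential version of the assumption, quasi-polynomially many rounds are necessary for every multiple below three, and below two the number is exponential in a power of the size of the data.

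Section 2 presents the model and Section 3 the results. Section 4 discusses their interpretation and earlier work. Proofs are in the Appendix.

## 2 Lessons from a Knowledge Base

A *knowledge base* consists of $n$ observations of explanatory variables $X_1,\dots,X_m$ and of a non-constant variable $Y$. The entries are integers, and $N$ is the number of bits needed to write them down. A *rule* is a set $K\subseteq\{1,\dots,m\}$. Its accuracy $R^2_K$ is the coefficient of determination when $Y$ is regressed on a constant and the variables in $K$. The variables need not be linearly independent.

A *learner* and a *critic* share the knowledge base and a number $k\le m$. The learner has a *tolerance* $\alpha\ge1$: her rules contain at most $\alpha k$ variables. She begins by proposing a rule $A_0$. In round $t=1,2,\dots$ the critic gives her a *lesson*, which is a rule $K_t$ with

$$|K_t|\le k\qquad\text{and}\qquad R^2_{K_t}>R^2_{A_{t-1}} .$$

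She responds with a rule $A_t$. The conversation ends when no lesson is possible, that is, when her rule is at least as accurate as every rule with $k$ variables.

The learner is *efficient* if she is an algorithm, possibly randomized, that produces $A_0,\dots,A_t$ in time polynomial in $N+t$. She may remember everything, and she is free to use variables that the critic has never mentioned.

Our main lower bound uses digital signatures (Goldwasser, Micali and Rivest (1988)). A *signature scheme* consists of three polynomial-time algorithms. The first, given a parameter $\lambda$, draws a secret key and a public key. The second uses the secret key to sign messages of $\lambda$ bits. The third is deterministic, checks signatures against the public key, and accepts all those produced by the second.

A *forger* receives the public key and may request signatures. It succeeds if it produces an accepted signature on a message that it has not requested. The scheme is *secure* if every polynomial-time forger succeeds with probability $\lambda^{-\omega(1)}$. It is *subexponentially secure* if, for some $c\in(0,1)$, this holds for all forgers running in time $2^{\lambda^c}$. Secure schemes exist if and only if one-way functions exist (Rompel (1990)).

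## 3 The Complexity of Being Taught

We begin with the lower bound.

**Theorem 1** *Fix $\alpha\in[1,3)$ and a signature scheme. In time polynomial in $\lambda$ one can draw a knowledge base of size $N\ge\lambda$, a number $k$, and a critic who needs polynomial time per lesson, with the following properties. For every efficient learner with tolerance $\alpha$, each conclusion below holds with probability tending to one as $\lambda\to\infty$.*

*(i) If the scheme is secure, then for any fixed $C$ there are more than $N^C$ lessons.*

*(ii) If the scheme is subexponentially secure, there are at least $N^{\delta\log N}$ lessons. If also $\alpha<2$, there are at least $2^{N^\delta}$ lessons. The constant $\delta>0$ does not depend on the learner.*

To see that the numbers two and three cannot be raised, say that a learner *pools $s$ rules* if she starts with the empty rule and always proposes the most accurate union of at most $s$ past lessons. For fixed $s$ she is efficient and has tolerance $s$.

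**Theorem 2** *Consider any knowledge base and any critic. Let $B$ be a positive integer such that successive lessons differ in accuracy by at least $2^{-B}$.*

*(i) A learner who pools three rules receives at most $1+56\,m^2B$ lessons.*

*(ii) A learner who pools two rules receives at most $1+1025\,B\,(m+1)^{\lceil\log_2B\rceil+2}$ lessons.*

*If the entries are at most $H$ in absolute value, one may always take $B=\lceil(2k+3)\log_2(nH^2)\rceil$, which is $O(N^2)$.*

A learner who merely adopts each lesson needs at most $2^m$ of them. Hence, if subexponentially secure signatures exist, the worst-case number of lessons for the best efficient learner is as follows.

| Tolerance | Number of lessons |
|---|---|
| $1\le\alpha<2$ | $2^{N^{\Theta(1)}}$ |
| $2\le\alpha<3$ | $N^{\Theta(\log N)}$ |
| $\alpha\ge3$ | $N^{O(1)}$ |

The three regimes have a geometric explanation. The difference between the fitted values of two rules is a direction in which a fit can be adjusted. A learner who pools three rules can try every past direction on the latest fit. To keep ahead of her while making gains of a given size, the critic must keep moving in nearly orthogonal directions, and he has only $m$ dimensions.

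A learner who pools two rules can try only directions that join a past fit to the latest one. The critic can then reuse his old directions, provided that he first moves so far away that the old fits all look alike from his new position. This requires roughly squaring the scale of his moves. With $B$ bits of precision he can do so about $\log B$ times, which produces the logarithm in the exponent.

The remaining task, in Theorem 1, is to construct data on which no efficient method does appreciably better than pooling. The same construction gives a lower bound that needs no cryptography. Write $\mathrm P^{\mathrm{NP}[f]}$ for the class of problems solvable in polynomial time with $O(f)$ adaptive queries to an NP oracle, where $f$ is a function of the input length.

**Theorem 3** *Suppose that a deterministic efficient learner with tolerance $\alpha$ ends every conversation within a number of lessons polynomial in $N$. If $\alpha<3$, then $\mathrm P^{\mathrm{NP}[\log^2]}=\mathrm P^{\mathrm{NP}[\log]}$. If $\alpha<2$, then $\mathrm P^{\mathrm{NP}}=\mathrm P^{\mathrm{NP}[\log]}$.*

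## 4 Discussion

### 4.1 Approximation

AGPS raise the possibility that approximation narrows the scope of fact-free learning. For an unaided learner, extra variables are of little use. Foster, Karloff and Thaler (2015) show that, unless NP has randomized quasi-polynomial algorithms, she cannot always match a perfect $k$-variable fit even with $2^{\log^{1-\delta}m}k$ variables, for any fixed $\delta>0$.

Theorem 1 shows that a critic, without extra variables, is also of little use. Theorem 2 shows that a critic and a factor of three together remove the difficulty. The learner may never find the best $k$-variable rule, but she obtains a rule that is at least as accurate.

### 4.2 The relevance of the lower bounds

The bounds concern the least helpful critic. One who knows the best rule and wishes to reveal it can finish in a single round. The critic of Theorem 1 holds a secret key, but the key only saves him computation. All his lessons could be found from the data by exhaustive search.

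In a long conversation most gains in accuracy are necessarily small, since $R^2\le1$. If the critic speaks only when he can gain at least $\varepsilon<1/2$, adopting his lessons ends the conversation within $1/\varepsilon$ rounds. Pooling three rules also ends it within $O(m^2\log(1/\varepsilon))$ rounds.

Our hard knowledge bases are artificial, and their size is a polynomial of high degree in $\lambda$. They are also highly collinear, and for $\alpha>1$ this cannot be avoided. Suppose that the correlation matrix of the explanatory variables has least eigenvalue $\mu>0$. After standardization, the squared inner products of a residual with the $m$ variables sum to at least $\mu$ times the gap in $R^2$ to the full regression. Adding the best single variable to the latest lesson therefore closes a fraction $\mu/m$ of that gap, and at most $2+mB/\mu$ lessons are needed. Theorem 2 requires no such condition.

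### 4.3 Implications

**Persistent disagreement.** AGPS suggest that communication need not bring people with common data to agreement. The case $\alpha=1$ of Theorem 1 supports this even when the two parties rank rules in the same way and every claim is verified.

**The price of simplicity.** An insistence on simple rules has a familiar cost in accuracy. It can also limit a person's ability to profit from criticism, because she has no room to combine what she has been told.

**Superseded rules.** The learner of Theorem 2 keeps rules that have long been beaten. They are useful because the difference between two of them may improve a third.

### 4.4 Related literature

Hardness of sparse regression for an unaided agent is studied by Natarajan (1995), Amaldi and Kann (1998), and Foster, Karloff and Thaler (2015). Lin, Mirrokni and Woodruff (2026) relate it to the condition number. In economics, Schwartzstein and Sunderam (2021) and Montiel Olea, Ortoleva, Pai and Prat (2022) study rival models of common data.

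The closest work is that of Krajíček, Pudlák and Sgall (1990). They introduced optimization by a polynomial-time student whose teacher supplies better solutions, and obtained a conditional hierarchy in the number of rounds. Our model with $\alpha=1$ is an instance of theirs. The connection with logarithmically many NP queries, used in Theorem 3, goes back to Krajíček (1993), and the encoding of queries as a maximization problem is due to Krentel (1988). What is new here, to our knowledge, is the analysis of a student who may use larger solutions than her teacher, with its two thresholds and the matching quasi-polynomial bounds between them.

Several of our tools have precedents. Angluin and Kharitonov (1995) used signatures to make a teacher's answers useless. Deriving sparsity gaps from the rank of a matrix of products follows Austrin and Khot (2014) and Bhattiprolu, Guruswami, Lee and Ren (2025). Lemma 2 is an elementary Boolean relative of the flat extension theorem of Curto and Fialkow (1996). The proof of Theorem 2(i) is an approximate version of the termination argument for conjugate directions (Hestenes and Stiefel (1952)), and it uses the trace inequality of Welch (1974).

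## 5 Appendix: Proofs

Theorems 1 and 3 rest on three lemmas. The first supplies a long sequence of points approaching the origin, in which no $s$ points can be combined to match a later one. Put $T_1(\lambda)=2^\lambda$ and $T_2(\lambda)=\lambda^{\lfloor\log_2\lambda\rfloor}$.

**Lemma 1** *Let $s\in\{1,2\}$, $\lambda\ge2$ and $T=T_s(\lambda)$. There are nonzero vectors $\zeta_1,\dots,\zeta_T$ of nonnegative integers, with $\zeta_t$ computable in time polynomial in $\lambda$, such that for each $t$ the affine hull of any $s$ or fewer predecessors of $\zeta_t$ has squared distance at least $\|\zeta_t\|^2+3/4$ from the origin.*

**Proof.** For $s=1$ take the scalars $\zeta_t=T-t+1$.

For $s=2$ let $h=\lfloor\log_2\lambda\rfloor$, and define weights by $w_1=1$ and $w_{l+1}=4\lambda w_l^2$. Then $w_l=(4\lambda)^{2^{l-1}-1}$ has $O(\lambda\log\lambda)$ bits for $l\le h$, and

$$\lambda\sum_{l'<l}w_{l'}^2\le w_l/2. \tag{1}$$

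For $0\le a<\lambda$ let $\chi(a)\in\{0,1\}^\lambda$ have ones in exactly its first $\lambda-a$ places. Thus $\langle\chi(a),\chi(a')\rangle=\lambda-\max(a,a')$. Write $t-1$ in base $\lambda$ with digits $x_h,\dots,x_1$, the most significant first, and set

$$\zeta_t=\big(w_h\chi(x_h),\dots,w_1\chi(x_1)\big).$$

Let $i<j$, and let $l$ be the most significant position at which their digits differ. The digit belonging to $j$ is the larger. By (1), $\|\zeta_i\|^2-\|\zeta_j\|^2\ge w_l^2-w_l/2>0$. Being an integer, this difference is at least 1.

Positions $l$ and above contribute zero to $\langle\zeta_j,\zeta_i-\zeta_j\rangle$. By (1), the others contribute at most $w_l/2$ in absolute value. Also $\|\zeta_i-\zeta_j\|\ge w_l$. The line through $\zeta_i$ and $\zeta_j$ therefore has squared distance

$$\|\zeta_j\|^2-\frac{\langle\zeta_j,\zeta_i-\zeta_j\rangle^2}{\|\zeta_i-\zeta_j\|^2}\ \ge\ \|\zeta_j\|^2-\frac14$$

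from the origin. This is at least $\|\zeta_t\|^2+3/4$ for every $t>j$. $\square$

Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ in variables $\xi_1,\xi_2,\dots$, regarded as functions on a Boolean cube, so that $\xi_i^2=\xi_i$. The *rank* of a linear functional $E$ on $\mathcal P_{2D}$ is the rank of the bilinear form $(f,f')\mapsto E[ff']$ on $\mathcal P_D$. No positivity is assumed.

**Lemma 2** *If $E$ has rank $\rho\le D$, then on $\mathcal P_{2(D-\rho)}$ it equals a linear combination of evaluations at no more than $\rho$ points of the cube. For fixed $D$ and rational $E$, the points and coefficients can be found in polynomial time.*

**Proof.** We use induction on $\rho$. Rank zero means $E=0$, so let $\rho\ge1$. For each $i$ define functionals on $\mathcal P_{2D-2}$ by

$$E_{i,1}[f]=E[\xi_if],\qquad E_{i,0}[f]=E[(1-\xi_i)f].$$

Under the map $(f,f')\mapsto\xi_if+(1-\xi_i)f'$ from $\mathcal P_{D-1}\oplus\mathcal P_{D-1}$ to $\mathcal P_D$, the form of $E$ pulls back to the direct sum of the forms of $E_{i,1}$ and $E_{i,0}$. Their ranks thus sum to at most $\rho$.

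If both functionals are nonzero for some $i$, each has rank at most $\rho-1$. Apply the induction hypothesis to each, with $D-1$ in place of $D$, and add the results.

Otherwise, for each $i$ there is an $a_i\in\{0,1\}$ with $E[\xi_if]=a_iE[f]$ for all $f\in\mathcal P_{2D-2}$. Removing the variables of a monomial one at a time gives $E[f]=E[1]f(a)$ on $\mathcal P_{2D-1}$.

For fixed $D$, this recursion runs in polynomial time. $\square$

The next lemma turns a computation into a regression problem. Consider a Boolean circuit that declares each input $\omega$ *valid* or not, and also outputs, in binary, a vector $\zeta(\omega)$ of nonnegative integers. Given a positive integer $\Theta$, put $z(\omega)=\zeta(\omega)/\Theta$.

**Lemma 3** *Fix $s\in\{1,2\}$ and $1\le\alpha<s+1$. From the circuit, $\Theta$, and a rational $\eta\in(0,1)$, one can construct in polynomial time a knowledge base and a number $k$ with the following properties.*

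*(a) From any valid $\omega$ one can compute in polynomial time a rule $K_\omega$ with $k$ variables and $R^2_{K_\omega}\ge1/(1+\|z(\omega)\|^2)$.*

*(b) From any rule $A$ with $|A|\le\alpha k$ one can compute in polynomial time a list of at most $s$ valid inputs such that*

$$R^2_A\le\frac1{1+d^2}+\eta .$$

*Here $d$ is the distance from the origin to the affine hull of the vectors $z(\omega)$ for $\omega$ in the list, and $d=\infty$ if the list is empty.*

**Proof.** *The equations.* Assume that all gates are NAND gates, and let $\xi$ list the values of all wires. The computations on valid inputs are the common zeros, on the cube, of polynomials $g$ of degree at most two: one for each gate and one for the validity output. The vector $z$ is a linear function of $\xi$.

Call a functional $E$ on $\mathcal P_8$ *admissible* if $E[gf]=0$ for all these $g$ and all $f\in\mathcal P_1$. Let $v(\xi)\in\{0,1\}^Q$ list the multilinear monomials of degree at most four, and put $M(E)=E[vv^\top]$. This matrix determines $E$, and its rank is the rank of $E$.

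*The variables.* Put $q=s+1$. Choose a prime $p=O(Q)$ with $2qQ/p<1-\alpha/q$. For $t\in\mathbb F_p$ let $\pi_t\in\{0,\dots,p-1\}^Q$ have the entries $t^i\bmod p$, for $0\le i<Q$. These vectors span $\mathbb R^Q$, since any $Q$ of them have a determinant that is nonzero modulo $p$.

There are $k=p^{2q}$ *blocks*, indexed by $\tau=(t_1,\dots,t_q,t'_1,\dots,t'_q)\in\mathbb F_p^{2q}$. Each block has one explanatory variable $(\tau,y)$ for each

$$y=(y_1,\dots,y_q,y'_1,\dots,y'_q)\in\{0,\dots,pQ\}^{2q}.$$

The total number $m$ of variables is polynomial.

Let $S\subseteq\mathbb R^m$ consist of the vectors $\beta$ for which some admissible $E$ satisfies

$$\sum_y\beta_{\tau,y}\,y_a\,y'_b=\pi_{t_a}^\top M(E)\,\pi_{t'_b}\qquad\text{for all }\tau\text{ and all }a,b\le q. \tag{2}$$

Then $S$ is a rational subspace. Since the $\pi_t$ span $\mathbb R^Q$, the functional $E$ is determined by $\beta\in S$, through a rational linear map. By Gaussian elimination, compute an integer matrix $G$ with kernel $S$, and a rational matrix $Z$ such that $Z\beta=(E[1],E[z])$ for $\beta\in S$.

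*The observations.* Let $Y_0=(1,0,\dots,0)^\top$ and set

$$X=\begin{pmatrix}\Lambda G\\ Z\end{pmatrix},\qquad Y=\begin{pmatrix}0\\ Y_0\end{pmatrix}.$$

Here $\Lambda=\lceil3\Gamma^{m+1}/\eta\rceil$, and $\Gamma\ge1$ is an integer bound on the Frobenius norms of $G$ and $Z$. All entries have polynomially many bits.

As in AGPS, append the negative of every observation so that all means vanish. Then clear denominators by a common factor. The resulting $R^2_A$ is the squared length of the projection of the displayed unit vector $Y$ on the displayed columns in $A$. We work with the displayed matrices.

*Proof of (a).* Let $\xi$ be the computation on $\omega$. From each block $\tau$ take the variable with $y_a=\pi_{t_a}^\top v(\xi)$ and $y'_b=\pi_{t'_b}^\top v(\xi)$. The indicator vector $\beta$ of this set $K_\omega$ satisfies (2), with $E$ the evaluation at $\xi$. Hence $X\beta=(0,1,z(\omega))$, whose squared cosine with $Y$ is $1/(1+\|z(\omega)\|^2)$.

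*Proof of (b).* Compute a rational $\beta^*$ that minimizes $\|Y-X\beta\|$ among the vectors of $S$ supported on $A$. Put $r^*=1-\|Y-X\beta^*\|^2$. We first show that

$$R_A^2\le r^*+\eta. \tag{3}$$

Let $\beta$ be an unrestricted least squares solution supported on $A$. Then $\|X\beta\|\le1$, so $\|G\beta\|\le1/\Lambda$. Let $G_A$ consist of the columns of $G$ in $A$. The product of its squared nonzero singular values is a positive integer, and each singular value is at most $\Gamma$. So each nonzero one is at least $\Gamma^{-m}$.

The projection $\beta'$ of $\beta$ on $\ker G_A$ therefore satisfies $\|\beta-\beta'\|\le\Gamma^m/\Lambda$. It belongs to $S$, it is supported on $A$, and

$$\|Y-X\beta'\|=\|Y_0-Z\beta'\|\le\sqrt{1-R_A^2}+\eta/3.$$

Squaring gives (3).

Let $E$ be the functional of $\beta^*$, and suppose that $M=M(E)$ has rank at least $q$. Then $\det(LML'^\top)$ is a nonzero rational polynomial in the entries of two $q\times Q$ matrices $L$ and $L'$. Scale it to have coprime integer coefficients.

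Each of its monomials takes one entry from each row of $L$ and one from each row of $L'$. The substitution $L_{ai}=t_a^i$, $L'_{bi}=(t'_b)^i$ therefore sends distinct monomials to distinct monomials. It yields a nonzero polynomial in $\tau$ over $\mathbb F_p$, of degree less than $2qQ$. Such a polynomial vanishes at a fraction at most $2qQ/p$ of the points (Schwartz (1980)).

It follows that, in more than a fraction $\alpha/q$ of the blocks, the right side of (2) is a nonsingular real $q\times q$ matrix. The left side is a sum of matrices of rank at most one, one for each nonzero coefficient in the block. Each of these blocks thus contains at least $q$ variables of $A$. This gives $|A|>\alpha k$, a contradiction.

Hence $E$ has rank at most $s$. By Lemma 2 with $D=4$, we can compute a representation $E[f]=\sum_jc_jf(\xi^j)$ on $\mathcal P_4$, with at most $s$ distinct points and nonzero coefficients. Since $s\le2$, for each $j$ some $f\in\mathcal P_1$ equals 1 at $\xi^j$ and 0 at the other point, if there is one. Admissibility gives $c_jg(\xi^j)=E[gf]=0$ for every equation $g$. So each $\xi^j$ is the computation on a valid input $\omega_j$. These inputs form the list.

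Finally, $Z\beta^*=\sum_jc_j(1,z(\omega_j))$. If $\sum_jc_j=0$, the fit is orthogonal to $Y$ and $r^*=0$. Otherwise $Z\beta^*$ is a multiple of $(1,\bar z)$, with $\bar z$ in the affine hull, and

$$r^*=\frac1{1+\|\bar z\|^2}\le\frac1{1+d^2}.$$

Together with (3), this proves (b). $\square$

**Combining the lemmas.** Given $\alpha<3$, let $s=1$ if $\alpha<2$ and $s=2$ otherwise. Suppose that every valid input carries an *index* $t\le T_s(\lambda)$, and that the circuit outputs the vector $\zeta_t$ of Lemma 1. Apply Lemma 3 with $\Theta=\|\zeta_1\|^2$ and $\eta=1/(8\Theta^2)$. The resulting knowledge base has the following property.

> $(*)$ Let $|A|\le\alpha k$, and let $\omega$ be valid with index $t$. If every input in the list of $A$ has index less than $t$, then $R^2_A<R^2_{K_\omega}$.

Indeed, all the vectors $\zeta_i/\Theta$ have length at most one. If the list is empty, then $R_A^2\le\eta<1/2\le R^2_{K_\omega}$. If not, Lemma 1 gives $\|z(\omega)\|^2+3/(4\Theta^2)\le d^2\le1$, and so

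$$\frac1{1+\|z(\omega)\|^2}-\frac1{1+d^2}\ge\frac3{16\Theta^2}>\eta .$$

**Proof of Theorem 1:**

Let $\lambda\ge16$, so that $T_s(\lambda)\le2^\lambda$. Draw a pair of keys. Declare $\omega=(t,\sigma)$ valid, with index $t$, if $1\le t\le T_s(\lambda)$ and $\sigma$ is an accepted signature on the message $t-1$. Construct the knowledge base as above. The construction uses only the public key, and $\lambda\le N\le\lambda^{C_0}$ for a constant $C_0$.

In round $t$ the critic signs $t-1$, obtains a valid $\omega_t$, and offers $K_{\omega_t}$. Fix a learner and a horizon $T'\le T_s(\lambda)$. Consider the event that one of the first $T'$ offers fails to improve on her current rule. By $(*)$, at the first round $t$ in which this happens, the list of $A_{t-1}$ contains a valid input with index at least $t$.

A forger can construct the knowledge base, run the learner, and play the critic by requesting signatures in order. Before its $t$-th request it computes the list of $A_{t-1}$. If the list contains an index at least $t$, it outputs the corresponding message and signature. It has not requested that message. It thus succeeds with at least the probability of the event in question, and its running time is polynomial in $\lambda+T'$.

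For (i), take $T'$ to be a polynomial in $\lambda$ exceeding $\lambda^{C_0C}$. For (ii), take $T'=T_2(\lambda)$ when $s=2$, and $T'=\lfloor2^{\lambda^{c/2}}\rfloor$ when $s=1$. In both cases of (ii) the forger runs in time below $2^{\lambda^c}$ for large $\lambda$.

The relevant security assumption now implies that there are at least $T'$ lessons with probability tending to one. Since $\lambda\ge N^{1/C_0}$, the stated bounds follow, with $\delta$ depending only on $c$ and $C_0$. $\square$

**Proof of Theorem 2:**

Center all variables and scale $Y$ to unit length. Suppose that there are $T$ lessons. Let $e_t$ be the residual vector of $K_t$, and put $a_t=\|e_t\|^2$. For $t<T$ the gain $g_t=a_t-a_{t+1}$ lies in $[2^{-B},1)$.

Let $v$ lie in the span of a union that contains $K_t$ and is available to the learner in round $t$. She can attain the residual $e_t-xv$ for any real $x$, and the next lesson does better. Minimizing over $x$ gives

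$$\langle e_t,v\rangle^2\le g_t\|v\|^2 .$$

Note that $e_i-e_j$ is a difference of fitted values. It lies in the span of the variables in $K_i\cup K_j$, and all such differences lie in one space of dimension at most $m$.

Divide the rounds $t<T$ into $B$ classes, according to the number $\theta\in\{1,1/2,\dots,2^{1-B}\}$ for which $\theta/2\le g_t<\theta$. It suffices to bound the size of one class. Fix it, divide every residual by $\sqrt\theta$, and rescale the $a_t$ accordingly. For rounds in the class, the values $a_t$ now lie in $[0,2^B]$ and are at least $1/2$ apart. Moreover,

$$|\langle e_t,v\rangle|\le\|v\| \tag{4}$$

for every $v$ as above. For $i<j$ in the class and $v=e_i-e_j$, we have $a_i-a_j=\|v\|^2+2\langle e_j,v\rangle$. For either learner, (4) then gives

$$\|v\|^2-2\|v\|\ \le\ a_i-a_j\ \le\ \|v\|^2+2\|v\|. \tag{5}$$

*(i)* Suppose that the class has more than $56m^2$ members. Taking every $28m$-th member gives rounds $j_0<\dots<j_{2m}$ whose consecutive values differ by at least $14m$. Put $v_l=e_{j_{l-1}}-e_{j_l}$. Since $14m\ge8m+2\sqrt{8m}$, (5) implies $\|v_l\|^2\ge8m$.

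Let $l<l'$. The learner pools three rules, so (4) applies to $v_l$ in both of the rounds $j_{l'-1}$ and $j_{l'}$. Hence $|\langle v_l,v_{l'}\rangle|\le2\|v_l\|$, and the squared cosine between the two vectors is at most $1/(2m)$.

Let $U$ be the Gram matrix of the $2m$ normalized vectors. Its rank is at most $m$, so

$$4m^2=(\operatorname{tr}U)^2\le m\operatorname{tr}(U^2)\le m\Big(2m+\frac{2m(2m-1)}{2m}\Big)<4m^2,$$

a contradiction. Summing over the classes proves (i).

*(ii)* For $i<j$ in the class put $\Delta=a_i-a_j\ge1/2$. By (5), $\|e_i-e_j\|\le1+\sqrt{1+\Delta}\le4\sqrt\Delta$. By (4), for all $i,j$ in the class,

$$\big|\langle e_i,e_j\rangle-\min(a_i,a_j)\big|\le4\sqrt{|a_i-a_j|}. \tag{6}$$

Put $C=16(m+1)$. We claim that the values of the class in any interval of length $W$ can be covered by $m+1$ closed intervals of length $C\sqrt W$.

If not, covering greedily produces rounds $j_0<\dots<j_{m+1}$ whose values lie in the interval and have consecutive differences $\Delta_l>C\sqrt W$. Consider the Gram matrix of the $m+1$ vectors $e_{j_{l-1}}-e_{j_l}$. If the left side of (6) were zero, this matrix would be diagonal, with entries $\Delta_l$.

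By (6), each entry departs from that diagonal matrix by at most $16\sqrt W$. The error therefore has operator norm at most $C\sqrt W$, and the Gram matrix is positive definite. This is impossible for $m+1$ vectors in a space of dimension at most $m$, which proves the claim.

Start from an interval of length $C^22^B$ containing all the values, and apply the claim $h=\lceil\log_2B\rceil$ times. We obtain at most $(m+1)^h$ intervals of length $C^22^{B/2^h}\le2C^2$. Each contains at most $4C^2+1\le1025(m+1)^2$ values. Summing over the classes proves (ii).

It remains to justify the value of $B$. Return to the integer data and discard linearly redundant regressors. The residual sum of squares of a rule with at most $k$ variables is a ratio of two integer Gram determinants. By Hadamard's inequality the denominator is at most $(nH^2)^{k+1}$. The total sum of squares is at most $nH^2$. Two distinct accuracies of such rules therefore differ by at least $(nH^2)^{-(2k+3)}$. $\square$

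**Proof of Theorem 3:**

Consider a polynomial-time machine that makes exactly $f$ NP queries on a given input. Here $f$ is polynomial in the input length if $\alpha<2$, and of the order of its squared logarithm otherwise. Choose a polynomially bounded $\lambda$ with $T_s(\lambda)\ge2^f$.

Let a valid $\omega$ consist of a string of $f$ answers, together with a certificate for each query answered "yes" when the machine is run with these answers. Its index is one plus the binary value of the string, with "yes" read as 1 and the first answer most significant. The true answers have the largest valid index, because a valid string can first depart from them only by replacing "yes" with "no". Construct the knowledge base that satisfies $(*)$.

Sequences of lessons to the given learner have polynomial length, and their legality can be checked in polynomial time. Binary search, with logarithmically many NP queries, finds their maximal length $\ell$.

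After any legal sequence of length $\ell$, no further lesson is possible. By $(*)$, the list of the learner's last rule then contains an input of the largest valid index. One more query asks whether there is a legal sequence of length $\ell$ for which the highest-indexed string in the final list makes the machine accept. The answer is the machine's output. $\square$

## References

Amaldi, E. and V. Kann (1998), "On the Approximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems," *Theoretical Computer Science*, **209**: 237–260.

Angluin, D. and M. Kharitonov (1995), "When Won't Membership Queries Help?" *Journal of Computer and System Sciences*, **50**: 336–355.

Aragones, E., I. Gilboa, A. Postlewaite and D. Schmeidler (2005), "Fact-Free Learning," PIER Working Paper 05-002; *American Economic Review*, **95**: 1355–1368.

Austrin, P. and S. Khot (2014), "A Simple Deterministic Reduction for the Gap Minimum Distance of Code Problem," *IEEE Transactions on Information Theory*, **60**: 6636–6645.

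Bhattiprolu, V., V. Guruswami, E. Lee and X. Ren (2025), "Inapproximability of Finding Sparse Vectors in Codes, Subspaces, and Lattices," *Proceedings of FOCS*.

Curto, R. and L. Fialkow (1996), "Solution of the Truncated Complex Moment Problem for Flat Data," *Memoirs of the American Mathematical Society*, **119**, no. 568.

Foster, D., H. Karloff and J. Thaler (2015), "Variable Selection is Hard," *Proceedings of COLT*; arXiv:1412.4832.

Goldwasser, S., S. Micali and R. Rivest (1988), "A Digital Signature Scheme Secure Against Adaptive Chosen-Message Attacks," *SIAM Journal on Computing*, **17**: 281–308.

Hestenes, M. and E. Stiefel (1952), "Methods of Conjugate Gradients for Solving Linear Systems," *Journal of Research of the National Bureau of Standards*, **49**: 409–436.

Krajíček, J. (1993), "Fragments of Bounded Arithmetic and Bounded Query Classes," *Transactions of the American Mathematical Society*, **338**: 587–598.

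Krajíček, J., P. Pudlák and J. Sgall (1990), "Interactive Computations of Optimal Solutions," *Mathematical Foundations of Computer Science*, LNCS **452**: 48–60.

Krentel, M. (1988), "The Complexity of Optimization Problems," *Journal of Computer and System Sciences*, **36**: 490–509.

Lin, H., V. Mirrokni and D. Woodruff (2026), "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

Montiel Olea, J. L., P. Ortoleva, M. Pai and A. Prat (2022), "Competing Models," *Quarterly Journal of Economics*, **137**; arXiv:1907.03809.

Natarajan, B. K. (1995), "Sparse Approximate Solutions to Linear Systems," *SIAM Journal on Computing*, **24**: 227–234.

Rompel, J. (1990), "One-Way Functions Are Necessary and Sufficient for Secure Signatures," *Proceedings of STOC*, 387–394.

Schwartz, J. T. (1980), "Fast Probabilistic Algorithms for Verification of Polynomial Identities," *Journal of the ACM*, **27**: 701–717.

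Schwartzstein, J. and A. Sunderam (2021), "Using Models to Persuade," *American Economic Review*, **111**: 276–323.

Welch, L. (1974), "Lower Bounds on the Maximum Cross Correlation of Signals," *IEEE Transactions on Information Theory*, **20**: 397–399.
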